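# Tight Quantum Query Bounds for Finding Stationary Points of Nonconvex Functions in Bounded Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Li proved that a quantum algorithm with $p$-th order derivative queries needs $\Omega(\epsilon^{-(p+1)/p})$ of them to find an $\epsilon$-stationary point, when the dimension may grow with $1/\epsilon$. We refine this theorem to a bound that depends on the radius of the search region in fixed dimension $d$, and we match it with a new quantum algorithm. Let $T$ and $\bar R$ be the normalized function gap and radius. For every fixed $d>5+6/p$ with $d\ge 2p+1$, the quantum query complexity is

$$\widetilde\Theta\Big(\min\Big\{T,\ \bar R^{\frac{(p+1)d}{d+3p+4}}\Big\}\Big).$$

The first term is the bound of Zhang and Li, so this identifies, up to logarithms, the smallest region in which that bound holds. For functions with Lipschitz gradient on $[0,1]^d$ with $d\ge12$, the complexity is $\widetilde\Theta(\epsilon^{-2d/(d+7)})$, polynomially below the randomized complexity $\widetilde\Theta(\epsilon^{-2d/(d+4)})$. Technically, the lower bound packs a recursive maze into a cube of nearly minimal volume, and the algorithm runs quantum walks on grids that become coarser as the function value decreases.

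## 1 Introduction

Finding a point with $\|\nabla f(x)\|\le\epsilon$ is a basic task of nonconvex optimization. Suppose that $f$ has an $L_p$-Lipschitz $p$-th derivative and $f(0)-\inf f\le\Delta$, and put

$$T:=\Delta L_p^{1/p}\epsilon^{-(p+1)/p}.$$

Then $O(T)$ queries to the first $p$ derivatives suffice (Birgin et al., 2017). Carmon et al. (2020) showed that randomized algorithms need $\Omega(T)$ queries, and Zhang and Li (2023) extended this to quantum algorithms. The quantum hard instance, including its bounded-domain version, has dimension of order $T\log T$.

In fixed dimension the size of the search region matters, because an algorithm can sample the region or cut it into pieces (Vavasis, 1993; Bubeck and Mikulincer, 2020; Hollender and Zampetakis, 2023). The classical picture has recently become nearly complete. For $p=1$, gradient descent is optimal on $\mathbb R^d$ when $d\ge7$ (Zhou et al., 2026), and up to logarithms when $d\ge6$ (Ou et al., 2026). On the unit cube, Ou et al. (2026) and Sun and Bao (2026a,b) found the optimal classical exponents for $p=1$ and $p=2$ shown in the table below. To our knowledge, the corresponding quantum exponents were not known.

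**Contributions.** We consider a search region $[-R,R]^d$, which is either a constraint or a set promised to contain $\{f\le f(0)\}$. Write

$$\bar R:=R\,(L_p/\epsilon)^{1/p},\qquad \nu:=\frac{(p+1)d}{d+3p+4}.$$

**Theorem 1.1** (Informal version of Theorem 2.5). *For fixed $p\ge1$ and $d>5+6/p$, every quantum algorithm needs $\Omega(\min\{T,\bar R^{\nu}/\log^2\bar R\})$ queries, even if a query returns derivatives of all orders.*

**Theorem 1.2** (Informal version of Theorem 3.1). *For fixed $p\ge1$ and $d\ge\max\{4,2p+1\}$, there is a quantum algorithm that uses $O(\min\{T,\bar R^{\nu}\operatorname{polylog}\bar R\})$ queries of order $p$.*

Theorem 1.1 with $R=\infty$ gives the $p$-th order bound of Zhang and Li, up to a constant depending on $p$. Our main contribution is the dependence on $R$: **where both theorems apply, the $\Omega(T)$ bound survives down to radius $\bar R=\widetilde\Theta(T^{1/\nu})$ and no further.** On the unit cube with $L_p=1$ and no bound on the gap, the optimal exponents of $1/\epsilon$ are as follows.

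| | Deterministic | Randomized | Quantum (this paper) |
|---|---|---|---|
| $p=1,\ d\ge12$ | $\frac{2(d-1)}{d+1}$ | $\frac{2d}{d+4}$ | $\frac{2d}{d+7}$ |
| $p=2,\ d\ge9$ | $\frac{3(d-1)}{2(d+2)}$ | $\frac{3d}{2(d+6)}$ | $\frac{3d}{2(d+10)}$ |

For comparison, replacing the sampling step of the randomized algorithm by quantum minimum finding gives only $2d/(d+6)$ in the first row.

**Techniques.** Normalize $L_p=\epsilon=1$ and let $a=1/(p+1)$. A trench of depth $t$ needs width $t^a$, so a descending path of length $t$ crosses about $t^{1-a}$ cells of that width. A quantum walk traverses a maze with $M$ cells and such a path in about $\sqrt{Mt^{1-a}}$ queries. A maze that costs $t$ queries should therefore have $t^{1+a}$ cells. To resist Grover search, it should fill at most a $t^{-2}$ fraction of the cube. This suggests $R^d\approx t^{3+a+ad}$, that is, $t\approx R^\nu$. The proofs realize this count in three steps.

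**First**, we hide short paths in rooms placed along a longer path. Such recursions are used classically by Ou et al. (2026) and Sun and Bao (2026b). Each of our rooms splits into $B$ independent random arms of $D$ cells, of which only one continues. This exit costs $\sqrt B\,D$ queries but occupies only $BD$ cells, which is what the count requires.

**Second**, we compare instances that share a random prefix, following Aldous (1983) and Aaronson (2006), within the adversary method (Ambainis, 2002; Barnum et al., 2003). As in the local search bounds of S. Zhang (2006), one coordinate serves as a clock and is folded at the end. Our folding loses a constant factor in volume and creates no stationary points.

**Third**, our algorithm starts from the classical scheme of sampling, descending, and exploring a component of low cells (Ou et al., 2026; Sun and Bao, 2026b). It samples by quantum minimum finding, as Aaronson (2006) does. The resulting component is too large to explore, so we cross it by quantum walks in the electric network framework (Belovs, 2013; Apers et al., 2019; Piddock, 2019). Many walks may be needed. However, a larger total decrease permits a coarser grid, so later walks are cheaper.

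**Open Questions.**

- What is the exponent when $d\le5+6/p$? Corollary 3.2 shows that the $\Omega(T)$ bound fails for $p=1$ and $d=6$.
- Can the condition $d\ge2p+1$ be relaxed? It is an additional restriction only for $p\ge4$.
- How do the stochastic lower bounds of Zhang and Li, which we do not treat, depend on the radius?

## 2 Quantum Lower Bound in a Bounded Region

Throughout, $c$, $C$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p$ and $d$. We write

$$a=\frac1{p+1},\qquad m=d-1,\qquad \xi=a(d+1),\qquad\text{so that}\qquad\nu=\frac d{3+\xi}.$$

The condition $d>5+6/p$ is equivalent to $m>4+\xi$. We assume it in this section, so in particular $m\ge5$.

### 2.1 Function Classes

**Definition 2.1.** Let $\mathcal F_{p,d}(\Delta,L_p,R)$ be the set of $C^\infty$ functions $f\colon\mathbb R^d\to\mathbb R$ with $L_p$-Lipschitz $p$-th derivative such that $f(0)-\inf f\le\Delta$ and $\{f\le f(0)\}\subseteq[-R,R]^d$. The *unconstrained problem* asks for $x$ with $\|\nabla f(x)\|\le\epsilon$.

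In the *box problem*, $f$ is given on $X=[-R,R]^d$, where it satisfies the same Lipschitz and gap bounds. The task is to find $x\in X$ with $\operatorname{dist}(-\nabla f(x),N_X(x))\le\epsilon$, where $N_X$ is the normal cone. We allow $\Delta=\infty$.

### 2.2 Quantum Query Model and Complexity Measures

We use the model of Zhang and Li (2023). An algorithm alternates input-independent unitaries with the oracle

$$|x\rangle|y\rangle\mapsto|x\rangle\,|y\oplus(f(x),\nabla f(x),\dots,\nabla^pf(x))\rangle .$$

Arithmetic is exact and only queries are counted. The cost on $f$ is the least $k$ such that measuring after $k$ queries gives a solution with probability at least $1/3$. Let $\mathcal T_\epsilon$ be the optimal worst-case cost of either problem in Definition 2.1.

Two functions *differ at $x$* if some derivative, of any order including zero, differs there. For an exchangeable pair $(\omega,\omega')$ on a finite set, define the *weight* of an event $E$ by

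$$\kappa(E)=\sup\big\{\mathbb E[\mathbf 1_E\,\phi(\omega)\phi'(\omega')]:\ \phi,\phi'\ge0,\ \mathbb E\phi(\omega)^2\le1,\ \mathbb E\phi'(\omega')^2\le1\big\}.$$

**Lemma 2.2.** *Let $f_\omega$ be instances such that, for every $x$,*

$$\kappa(f_\omega,f_{\omega'}\text{ differ at }x)\le\alpha,\qquad \Pr(x\text{ is a solution for }f_\omega\mid\omega')\le\alpha .$$

*Then $\mathcal T_\epsilon\ge1/(27\alpha)-1$, even if the oracle returns all derivatives.*

*Proof.* Consider an algorithm whose cost on $f_\omega$ is $k(\omega)\le k$. Let $\Psi^i_\omega=\sum_x|x\rangle\Psi^i_{\omega,x}$ be its state just before query $i+1$, and let $\delta_i=\|\Psi^i_\omega-\Psi^i_{\omega'}\|^2$. Then $\delta_0=0$ and

$$|\delta_{i+1}-\delta_i|\le4\sum_x\mathbf 1[f_\omega,f_{\omega'}\text{ differ at }x]\,\|\Psi^i_{\omega,x}\|\,\|\Psi^i_{\omega',x}\|.$$

The right side has expectation at most $4\alpha\sum_x\mathbb E\|\Psi^i_{\omega,x}\|^2=4\alpha$. Hence $\mathbb E\,\delta_{k(\omega)}\le4k\alpha$.

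Let $\Pi_\omega$ project onto the solutions for $f_\omega$. The second hypothesis gives $\mathbb E\|\Pi_\omega\Psi^i_{\omega'}\|^2\le\alpha$ for each $i$, so $\mathbb E\|\Pi_\omega\Psi^{k(\omega)}_{\omega'}\|^2\le(k+1)\alpha$. By the triangle inequality in $L^2$,

$$\sqrt{1/3}\le2\sqrt{k\alpha}+\sqrt{(k+1)\alpha}\le3\sqrt{(k+1)\alpha}.\qquad\square$$

### 2.3 The Hard Instance

We first build a straight trench in coordinates $(\tau,y)\in\mathbb R\times\mathbb R^m$, and we call $\tau$ time. The objective is $\tau-G(\tau,y)$, where $G\ge0$ is the depth of the trench.

Fix a smooth radial function $\psi\colon\mathbb R^m\to[0,1]$ that equals $1$ for $\|y\|\le1$, vanishes for $\|y\|\ge2$, and has strictly negative radial derivative in between. A *tube* is a function $\psi[z,\varrho]=\psi((y-z)/\varrho)$, where $z$ and $\varrho$ may depend on $\tau$. Its *floor* is the set $\|y-z\|<\varrho$. Also fix a smooth nondecreasing function $\eta$ that equals $0$ on $(-\infty,0.1]$ and $1$ on $[0.9,\infty)$.

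An *$(h,n)$-walk* is obtained as follows. Take the partial sums, starting from $0$, of independent increments uniform in $\{-h,\dots,h\}^m$. Then apply to each coordinate the even $2n$-periodic map that is the identity on $\{0,\dots,n\}$. This map is $1$-Lipschitz.

For real $t\ge1$ put $r=t^a$ and $\lambda=1+\log t$. We define a finite probability space $\Omega_t$, an endpoint $z(\omega)\in r\mathbb Z^m$, and, for each initial depth $A\in[r,t]$, a function $G_{\omega,A}$ on $[0,t]\times\mathbb R^m$.

Let $t_0$ be a large constant. For $t<t_0$ the space has one element, $z(\omega)=0$, and $G_{\omega,A}=(A+2\tau)\psi[0,r]$. For $t\ge t_0$ set

$$K=\big\lceil(\lambda^3t^2)^{1/(2+\xi)}\big\rceil,\quad u=t/K,\quad \ell=u/\lambda,\quad s=u-8\ell,\quad r'=s^a,\quad D=\lfloor\ell/r\rfloor,$$

$$n_B=\lceil(\lambda^2r)^{2/m}\rceil,\quad B=n_B^m,\quad \rho=10\sqrt m\,rn_B,\quad n_A=\lceil D^{2/m}\rceil,\quad W=(n_A+5)r,$$

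$$n_Z=\lceil n_B(\lambda u)^{2/m}\rceil,\qquad n_W=\lceil n_B(\lambda t)^{2/m}\rceil .$$

There will be $K$ blocks of duration $u$. Each has a room of radius $\rho$, a child of duration $s$, and $B$ arms of $D$ steps. The arms are indexed by $\mathcal V=\{0,\dots,n_B-1\}^m$. The set of offsets within an arm is $\mathcal O=\{\zeta\in r'\mathbb Z^m:\|\zeta\|\le r/2\}$.

An element $\omega\in\Omega_t$ consists of the following independent data.

- The increments of an $(n_Z,n_W)$-walk with $K$ steps. Its positions, multiplied by $r$, are the *centers* $z_0=0,\dots,z_K$. We put $z(\omega)=z_K$.
- For each block $j=0,\dots,K-1$, a *child* $\omega_j\in\Omega_s$ and a uniform *port* $(b,\zeta)\in\mathcal V\times\mathcal O$.
- For each block and each $v\in\mathcal V$, the increments of a $(1,n_A)$-walk $S_v$ with $D$ steps.

We omit the block index on $b$, $\zeta$ and $S_v$. In block $j$ we use the local time $\sigma=\tau-ju\in[0,u]$ and measure $y$ from $z_j$. Put

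$$H=A-r+2ju\ge0,\qquad g=r+2\sigma,\qquad\text{so that}\qquad H+g=A+2\tau.$$

The block has nine consecutive stages. Stage 2 lasts $s$, and each other stage lasts $\ell$. Let $\eta_*$ be $\eta$ evaluated at the elapsed fraction of the current stage, and write $x_0\leadsto x_1$ for $(1-\eta_*)x_0+\eta_*x_1$.

| Stage | $G_{\omega,A}$ |
|---|---|
| 1. Open the room | $H\psi[0,r\leadsto\rho]+g\psi[0,r\leadsto r']$ |
| 2. Run the child | $H\psi[0,\rho]+G_{\omega_j,\,r+2\ell}(\sigma-\ell,y)$ |
| 3. Go to the port | $H\psi[0,\rho]+g\psi[z(\omega_j)\leadsto(5rb+\zeta),r']$ |
| 4. Split the room | $H\big((1-\eta_*)\psi[0,\rho]+\eta_*\sum_v\psi[q_v,r]\big)+g\psi[q_b+\zeta,r']$ |
| 5. Spread the arms | $H\sum_v\psi[q_v,r]+g\psi[q_b+\zeta,r']$ |
| 6. Let the arms walk | $H\sum_v\psi[q_v,r]+g\psi[q_b+\zeta,r']$ |
| 7. End the false arms | $H\psi[q_b,r]+H(1-\eta_*)\sum_{v\ne b}\psi[q_v,r]+g\psi[(q_b+\zeta)\leadsto q_b,r']$ |
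| 8. Merge | $H\psi[q_b,r]+g\psi[q_b,r'\leadsto r]$ |
| 9. Go to the next center | $(H+g)\psi[q_b\leadsto(z_{j+1}-z_j),r]$ |

The arm positions $q_v$ are as follows.

- In stage 4, $q_v=5rv$. In stage 5, $q_v=5rv\leadsto Wv$.
- Stage 6 has $D$ equal parts. In part $i$, $q_v=Wv+r\,(S_v(i-1)\leadsto S_v(i))$, interpolated over that part.
- In stages 7–9, $q_v=Wv+rS_v(D)$.

We call the tube with coefficient $g$ the *inner tube*.

**Proposition 2.3.** *There are constants $C_w,c_0>0$ such that, with $w(t)=C_w(\lambda^6t^{2+\xi})^{1/m}$, every $G=G_{\omega,A}$ satisfies the following.*

1. *$G$ is $C^\infty$. It equals $(A+2\tau)\psi[0,r]$ near $\tau=0$ and $(A+2\tau)\psi[z(\omega),r]$ near $\tau=t$.*
2. *$0\le G\le A+2\tau$, and $G=0$ when $\|y\|\ge w(t)$.*
3. *$\|\nabla^kG\|\lesssim t^{1-ak}$ for $1\le k\le p+1$.*
4. *$\|\nabla(\tau-G)\|\ge c_0$ everywhere.*

**Proposition 2.4.** *For every $t\ge1$ there is an exchangeable pair $(\omega,\omega')$ with marginal law $\Omega_t$ such that, for all $A$, $x$ and $z$,*

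$$\kappa(G_{\omega,A},G_{\omega',A}\text{ differ at }x)\lesssim\frac1t,\qquad \kappa(z(\omega)=z)+\Pr(z(\omega)=z\mid\omega')\lesssim\frac1{\lambda t}.$$

These are proved in Appendix C.1 and Appendix B, respectively. The trench lies in a cylinder of volume $O(t\,w(t)^m)=O(\lambda^6t^{3+\xi})$. In Appendix C.2 we coil this cylinder into a cube of comparable volume, which gives the lower bound.

**Theorem 2.5** (Formal version of Theorem 1.1). *Let $p\ge1$ and $d>5+6/p$ be integers. There are $c,C>0$ such that, whenever $T,\bar R\ge C$, both problems of Definition 2.1 satisfy*

$$\mathcal T_\epsilon\ge c\,\min\big\{T,\ \bar R^\nu/\log^2\bar R\big\}.$$

*This remains true if the oracle returns derivatives of all orders.*

## 3 A Matching Quantum Algorithm

### 3.1 Local Descent and Cell Scores

Rescale so that $L_p=\epsilon=1$, and hence $R=\bar R$ and $\Delta=T$. Consider the box problem, and let $P_x$ be the degree-$p$ Taylor polynomial of $f$ at $x$. A *local step* computes

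$$x^+\in\arg\min\big\{P_x(y)+\tfrac12\|y-x\|:\ y\in X,\ \|y-x\|\le\tfrac12\big\},$$

with ties broken by a fixed rule. If $\|x^+-x\|<1/2$, the whole algorithm halts and outputs $x^+$.

Let $N=R^\nu$, and let $\delta_0$ be the largest number of the form $2R/2^k$ that is at most $N^a/\sqrt d$. For $0\le j\le j_*:=\lceil(a/d)\log_2N\rceil$, divide $X$ into closed cubes of side $\delta_j=2^j\delta_0$, called *$j$-cells*. Put

$$e_j=2^{j(p+1)}N,\qquad M_j=\frac{(2R/\delta_j)^d}{N^2}\asymp N^{1+a}2^{-jd}.$$

Two $j$-cells are *adjacent* if they intersect. The *score* $\operatorname{sc}(Q)$ of a cell is the minimum over $Q$ of the Taylor polynomial at its center, and $x_Q$ is a minimizer. Both are computed with one query. Finally, let

$$\mathcal S_j(x)=\{j\text{-cells }Q:\ \operatorname{sc}(Q)\le f(x)+e_j\}.$$

### 3.2 Quantum Upper Bound

The algorithm has four steps.

1. For each $j\le j_*$, use quantum minimum finding to obtain a $j$-cell $Q_j$ such that at most $M_j$ of the $j$-cells have smaller score. Let $x^0$ have the least value among $0$ and the points $x_{Q_j}$.
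2. Take $\lceil24N\rceil$ local steps from $x^0$, and call the result $x$.
3. For $j=0,\dots,j_*-1$, repeat the following while $f(x^0)-f(x)<3e_{j+1}$. Use a quantum walk on $\mathcal S_j(x)$ (Lemma D.3) to look for a $0$-cell $Q$ with $\operatorname{sc}(Q)\le f(x)-2N$. If one is found, set $x\leftarrow x_Q$. Otherwise take $\lceil24N\rceil$ local steps from $x$ and stop.
4. Explore classically the component of $\mathcal S_{j_*}(x)$ that contains $x$. Use quantum minimum finding to obtain the $0$-cell $Q^*$ of least score inside it. Take local steps from the better of $x$ and $x_{Q^*}$ until they halt.

**Theorem 3.1** (Formal version of Theorem 1.2). *Let $p\ge1$ and $d\ge\max\{4,2p+1\}$ be integers. There is $C>0$ such that, whenever $T,\bar R\ge C$, both problems of Definition 2.1 can be solved with probability at least $2/3$ using at most $C\min\{T,\bar R^\nu\log^C\bar R\}$ queries.*

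**Corollary 3.2.** *For $p=1$ and $d=6$, with no bound on the radius, $\widetilde O(T^{12/13})$ quantum queries suffice to find an $\epsilon$-stationary point.*

Randomized algorithms need $\widetilde\Omega(T)$ queries in this case (Ou et al., 2026). Both results are proved in Appendix D.

## References

- S. Aaronson (2006). Lower bounds for local search by quantum arguments. *SIAM J. Comput.*
- D. Aldous (1983). Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*
- A. Ambainis (2002). Quantum lower bounds by quantum arguments. *J. Comput. Syst. Sci.*
- S. Apers, A. Gilyén, S. Jeffery (2019). A unified framework of quantum walk search. arXiv:1912.04233.
- H. Barnum, M. Saks, M. Szegedy (2003). Quantum query complexity and semi-definite programming. *CCC*.
- A. Belovs (2013). Quantum walks and electric networks. arXiv:1302.3143.
- E. Birgin, J. Gardenghi, J. Martínez, S. Santos, Ph. Toint (2017). Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Math. Program.*
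- S. Bubeck, D. Mikulincer (2020). How to trap a gradient flow. *COLT*.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- C. Dürr, P. Høyer (1996). A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014.
- A. Hollender, M. Zampetakis (2023). The computational complexity of finding stationary points in non-convex optimization. *COLT*.
- W. Ou, A. Paudice, X. Wang (2026). Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.
- S. Piddock (2019). Quantum walk search algorithms and effective resistance. arXiv:1912.04196.
- Y. Sun, C. Bao (2026a). Deterministic query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. arXiv:2612.44190.
- Y. Sun, C. Bao (2026b). Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. arXiv:2612.46252.
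- S. Vavasis (1993). Black-box complexity of local minimization. *SIAM J. Optim.*
- C. Zhang, T. Li (2023). Quantum lower bounds for finding stationary points of nonconvex functions. *ICML*. arXiv:2212.03906.
- S. Zhang (2006). New upper and lower bounds for randomized and quantum local search. *STOC*.
- H. Zhou, C. Liu, T. Suzuki (2026). Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.

## Appendix A. Auxiliary Lemmas

**Lemma A.1.** *Given any initial increments of an $(h,n)$-walk, its position $k\ge1$ steps later takes each value with probability $\lesssim(h\sqrt k)^{-m}+n^{-m}$.*

*Proof.* In one coordinate, the sum of $k$ increments is log-concave with variance $kh(h+1)/3$. It is therefore unimodal, with largest atom $\mu\lesssim1/(h\sqrt k)$. By unimodality, a residue class modulo $2n$ has mass at most $2\mu+1/(2n)$. A value of the folded coordinate corresponds to at most two classes, and the coordinates are independent. $\square$

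**Lemma A.2.** *The weight $\kappa$ is monotone, subadditive, and invariant under exchanging $\omega$ and $\omega'$. Moreover:*

1. *If $\Pr(E\mid\omega)\le q$ and $\Pr(E\mid\omega')\le q'$ always, then $\kappa(E)\le\sqrt{qq'}$.*
2. *For a mixture of exchangeable pairs with the same marginal, the weight is at most the average weight.*
3. *Let $\omega=(\omega_1,\omega_2)$, with the pairs $(\omega_1,\omega_1')$ and $(\omega_2,\omega_2')$ independent. If every section of $E$ at fixed $(\omega_2,\omega_2')$ has weight at most $\alpha$, then $\kappa(E)\le\alpha$.*

*Proof.* Item 1 is the Cauchy–Schwarz inequality for $\mathbf 1_E\phi$ and $\mathbf 1_E\phi'$. For item 3, conditioning gives

$$\mathbb E[\mathbf 1_E\phi\phi']\le\alpha\,\mathbb E\big[\|\phi(\cdot,\omega_2)\|_{L^2}\|\phi'(\cdot,\omega_2')\|_{L^2}\big]\le\alpha.$$

The other claims follow directly from the definition. $\square$

**Lemma A.3.** *Let $\chi=\psi[z,\varrho]$ with $\varrho\ge\varrho_0$, where the $k$-th derivatives of $z$ and $\varrho$ are $O(\varrho_0^{1-k})$ for $1\le k\le p+1$.*

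1. *We have $\|\nabla^k\chi\|\lesssim\varrho_0^{-k}$ for $k\le p+1$, and $|\partial_\tau\chi|\lesssim\|\nabla_y\chi\|$.*
2. *Let $G=H\chi_1+g\chi_2$ for two such tubes with the same center. If $H\ge0$ is constant, $g'(\tau)=2$, and $g$ is at least the radius of $\chi_2$, then $\|\nabla(\tau-G)\|\gtrsim1$.*

*Proof.* Put $Y=(y-z)/\varrho$, so $\|Y\|\le2$ on the support. Differentiating $\varrho Y=y-z$ gives $\|\nabla^kY\|\lesssim\varrho_0^{-k}$ there, by induction. Also $\partial_\tau\chi=-\langle z'+\varrho'Y,\nabla_y\chi\rangle$. This proves item 1.

In item 2, the two $y$-gradients point in the same direction. Hence $|\partial_\tau G-2\chi_2|\le C\|\nabla_yG\|$, and

$$|1-2\chi_2|\le|1-\partial_\tau G|+C\|\nabla_yG\|.$$

This settles the case $\chi_2\notin[1/4,3/4]$. Otherwise $\|\nabla_yG\|\ge g\|\nabla_y\chi_2\|\gtrsim1$. $\square$

**Lemma A.4.** *If $m>4+\xi$, the parameters of Section 2.3 satisfy the following as $t\to\infty$.*

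1. *$s\asymp u$, $\;u^{2+\xi}\asymp t^\xi/\lambda^3$, $\;1\le s\le t^{\xi/(2+\xi)}$, and $r'=o(r)$.*
2. *$w(s)=o(\rho)$ for any fixed $C_w$.*
3. *$r+\rho+n_BW\lesssim rn_Z=o(\ell)$.*
4. *$(rn_W)^m\asymp\lambda^6t^{2+\xi}$.*
5. *$\sqrt B\,D\asymp\lambda u$ and $B|\mathcal O|\gtrsim(\lambda u)^2$.*

*Proof.* Item 1 follows from the choice of $K$. We have $B\asymp\lambda^4r^2$ and $r^{m+2}=t^\xi$, so $\rho^m\asymp Br^m\asymp\lambda^4t^\xi$. This gives item 4. It also gives item 2, because $w(s)^m\lesssim C_w^m\lambda^3t^\xi$.

Next, $(rn_Z)^m\asymp\lambda^6t^\xi u^2\asymp\lambda^9u^{4+\xi}=o(\ell^m)$. Together with $1\le D\le u$, this gives item 3.

Finally, $\sqrt BD\asymp\lambda^2\ell=\lambda u$, and $B|\mathcal O|\asymp\lambda^4t^\xi/s^{am}\ge\lambda^4t^\xi/u^\xi\asymp\lambda^7u^2$. $\square$

**Lemma A.5** (Dürr and Høyer, 1996). *The minimum of $n$ numbers, each computable with $O(1)$ queries, can be found with probability $1-\delta$ using $O(\sqrt n\log(1/\delta))$ queries.*

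Apply this to $\lceil2n/M\rceil$ random entries, where $1\le M\le n$, and repeat. With probability $1-\delta$ and $O(\sqrt{n/M}\log(1/\delta))$ queries, we obtain an entry with at most $M$ entries below it.

**Lemma A.6** (Apers et al., 2019, Theorem 13; see also Piddock, 2019). *Consider a finite connected weighted graph with a start vertex and a marked set. Suppose that a step of its random walk and the test for being marked can be implemented coherently with $O(1)$ queries. Given $\Gamma\ge2$, an algorithm with $\sqrt\Gamma\operatorname{polylog}(\Gamma/\delta)$ queries returns a marked vertex or reports failure. If the total edge weight times the effective resistance from the start to the marked set is at most $\Gamma$, it returns a marked vertex with probability at least $1-\delta$.*

## Appendix B. Probabilistic Facts about $G_{\omega,A}$

*Proof of Proposition 2.4.* For $t<t_0$ let $\omega'=\omega$. For $t\ge t_0$, choose $J\in\{0,\dots,K-1\}$ and $I\in\{0,\dots,D-1\}$ uniformly, and obtain $\omega'$ from $\omega$ as follows.

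- Draw $\omega'_J$ given $\omega_J$ from the pair already defined on $\Omega_s$.
- In block $J$, draw a fresh port $(b',\zeta')$, and redraw increments $I+1,\dots,D$ of the arms $b$ and $b'$.
- Redraw increments $J+1,\dots,K$ of the walk of centers.

All other data are kept. For fixed $(J,I)$ this pair is exchangeable with marginal $\Omega_t$, so $\omega$ is obtained from $\omega'$ by the same rule. By Lemma A.2 we may bound weights for fixed $(J,I)$ and then average.

Let $\alpha(t)$ and $\beta(t)$ be the suprema of the two quantities in the proposition. Put

$$\pi_k=k^{-m/2}(\lambda u)^{-2}+(\lambda t)^{-2},\qquad\tilde\pi_k=k^{-m/2}+D^{-2}.$$

By Lemma A.1, after $k$ fresh increments a center takes any given value with probability $\lesssim\pi_k/B$. For an arm the probability is $\lesssim\tilde\pi_k$. Since $m\ge5$, Lemma A.4 gives

$$\frac1K\sum_{k=1}^K\sqrt{\pi_k}\lesssim\frac1{\lambda t},\qquad\frac1D\sum_{k=1}^D\sqrt{\tilde\pi_k/B}\lesssim\frac1{\lambda u}.\tag{1}$$

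The endpoint $z_K$ involves $K-J$ fresh increments. Lemma A.2 and (1) therefore give $\beta(t)\lesssim1/(\lambda t)$.

To bound $\alpha(t)$, fix $x=(\tau,y)$ in block $j$. A time between two stages may be assigned to either one, because $G$ is smooth. Say that a tube *covers* $y$ if $y$ lies in its closed support at time $\tau$. If it does not, all its derivatives vanish at $x$.

**Case $J>j$.** Block $j$ is the same in both instances.

**Case $J<j$.** Among the data of block $j$, only $z_j$ and $z_{j+1}$ change. A difference requires that a tube of $\omega$ or of $\omega'$ cover $y$, and by symmetry we consider $\omega$.

In stages 1–8, all tubes at time $\tau$ lie in $z_j+U$, where $U$ is a union of $O(B)$ balls of radius $r$ determined by $\omega'$. Only $O(B)$ values of $z_j$ can then cover $y$. Given $\omega'$, this has probability $\lesssim\pi_{j-J}$.

In stage 9, each value of $(z_j,z_{j+1})$ has conditional probability $\lesssim\pi_{j-J}n_Z^{-m}$. There are $O(n_Z^m)$ possible differences $z_{j+1}-z_j$. For each of them, $O(1)$ values of $z_j$ make the tube cover $y$. The probability is again $\lesssim\pi_{j-J}$.

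In both situations the weight is $\lesssim\sqrt{\pi_{j-J}}$.

**Case $J=j$.** The center $z_j$ is common to both instances, and we measure $y$ from it. In stages 4–8, the regions that different arms can cover at time $\tau$ are disjoint. So $y$ and $z_j$ determine at most one relevant arm $v$. There is no difference in stage 1. In the other stages, every difference is accounted for by the following events and their mirror images.

*(i) Stage 2.* The children differ at the corresponding point. By Lemma A.2(3), the weight is at most $\alpha(s)$.

*(ii) Stage 3 with $\eta_*\le1/2$.* The inner tube of $\omega$ covers $y$. With all other data fixed, this confines $z(\omega_j)\in r'\mathbb Z^m$ to a ball of radius $4r'$. By Lemma A.2(3), the weight is $\lesssim\beta(s)$.

*(iii) Stage 3 with $\eta_*>1/2$, and the inner tube in stages 4–6.* Again the inner tube of $\omega$ covers $y$. In stage 3 this leaves $O(1)$ ports for each value of $\omega_j$, since the points $5rb+\zeta$ are $r'$-separated. In stages 4–6 it forces $b=v$ and, given the arms, leaves $O(1)$ offsets. Given $\omega'$, the probability is $\lesssim1/(B|\mathcal O|)$, so the weight is $\lesssim1/(\lambda u)$. The terms with coefficient $H$ agree in stages 3–5.

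*(iv) The arms in part $i$ of stage 6, and stages 7–8 with $i=D$.* A difference requires $i>I$ and $v\in\{b,b'\}$. It also requires $S_v(i)$ or $S'_v(i)$ to lie in a set $Y$ of $O(1)$ points determined by $y$ and $z_j$. Up to mirror images, two events remain.

- The event $\{b=v,\ S_v(i)\in Y\}$ has probability $\lesssim\tilde\pi_{i-I}/B$ given $\omega'$.
- The event $\{b=v,\ S'_v(i)\in Y\}$ has probability $\lesssim\tilde\pi_{i-I}$ given $\omega$, and at most $1/B$ given $\omega'$.

Both have weight $\lesssim\sqrt{\tilde\pi_{i-I}/B}$. By (1), the average over $I$ is $\lesssim1/(\lambda u)$.

*(v) Stage 9.* The tube of $\omega$ covers $y$. If $\eta_*\le1/2$, then given $z_{j+1}$ this leaves $O(1)$ values of $(b,S_b(D))$. The weight is $\lesssim\sqrt{\tilde\pi_{D-I}/B}$, with average $\lesssim1/(\lambda u)$. If $\eta_*>1/2$, then given $q_b$ it leaves $O(1)$ values of $z_{j+1}$. The weight is $\lesssim\sqrt{\pi_1}\lesssim1/(\lambda u)$.

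Averaging over $J$ and using (1), we obtain

$$\alpha(t)\le\frac{\alpha(s)+C\beta(s)}K+\frac C{\lambda t}.$$

Since $t/K=u=s/(1-8/\lambda)$, this says

$$t\alpha(t)\le\frac{s\alpha(s)+Cs\beta(s)}{1-8/\lambda}+\frac C\lambda.\tag{2}$$

By Lemma A.4, $\log t$ decreases geometrically along the recursion, so the sum of $1/\lambda$ over all levels is bounded. We have $s\beta(s)\lesssim1/(1+\log s)$ at every level except the last, where $s\beta(s)\le2t_0$ and $\alpha(s)=0$. Iterating (2) gives $t\alpha(t)\lesssim1$. $\square$

## Appendix C. Proof of the Quantum Lower Bound

### C.1 The Straight Trench

*Proof of Proposition 2.3.* We use induction along the recursion. The case $t<t_0$ follows from Lemma A.3, provided $C_w\ge2$. Let $t\ge t_0$.

By Lemma A.4, all tubes outside the children lie within $O(rn_W)$ of the axis. We choose $C_w$ so that they lie within $w(t)$, and then choose $t_0$ so that

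$$w(s)\le\rho/2,\qquad r'\le r/8,\qquad rn_Z\le\ell,\qquad r+2\ell\le s.$$

The initial depth $r+2\ell$ of a child is then admissible. The definitions also give the following.

- The child, the inner tube in stage 3, and the arms in stage 4 lie in the floor of the room.
- Distinct arms have centers at least $5r$ apart, and hence disjoint supports.
- In stages 4–7 the inner tube lies in the floor of arm $b$.

Item 2 follows. Since $\eta$ is constant near $0$ and $1$, the formulas of consecutive stages and blocks coincide near their common times. At the two ends of stage 2 this uses item 1 for the child. This proves item 1.

For item 3, every interpolation either moves by $O(\ell)$ in time $\ell\ge r$, or moves by $O(r)$ in time at least $r$. Thus Lemma A.3 applies. The inner tube has coefficient $g\lesssim s$ and radius at least $r'$, so its $k$-th derivative is $\lesssim s^{1-ak}\le t^{1-ak}$. The other tubes have coefficients at most $3t$ and radii at least $r$, so they contribute $\lesssim t^{1-ak}$. Terms that differentiate $g$ or $\eta_*$ obey the same bounds, and $O(1)$ tubes cover any point. In stage 2, the room and the child never have nonzero derivatives at the same point. The constant therefore does not grow along the recursion.

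For item 4, stages 1, 8 and 9 are covered by Lemma A.3(2).

In stage 2, on the floor of the room, the gradient is that of the child, so it obeys the same bound $c_0$. Elsewhere $\partial_\tau(\tau-G)=1$.

In stages 3–7, near the support of the inner tube, $G$ is the constant $H$ plus $g$ times that tube. Lemma A.3(2) applies there. Elsewhere $\partial_\tau G\le C\|\nabla_yG\|$: in stages 3, 4 and 7 we have $\partial_\tau G\le0$, and in stages 5 and 6 we apply Lemma A.3(1) to a single arm. Hence $1\le(1-\partial_\tau G)+C\|\nabla_yG\|$, which gives the claim. $\square$

### C.2 Lower Bound in a Cube

**Lemma C.1.** *Let $n\ge1$ be an integer and $P=(2n)^m$. There are a smooth unit-speed curve $\gamma\colon\mathbb R\to\mathbb R^d$ and a constant $c_2\in(0,1/8]$, independent of $n$, with the following properties.*

1. *Outside the heights $\gamma_d\in[3/4,n+5/4]$, the curve runs up the $x_d$-axis, and $\gamma(0)=0$. Everywhere $\gamma_d'\ge1/(2P)$.*
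2. *The part between heights $0$ and $n+3$ lies within $O(n)$ of the origin. Its length is at least $n^d$ and is $O(n^d)$.*
3. *The derivatives of orders $1,\dots,p+2$ are $O(1)$, and $c_2\|\gamma''\|\le1/2$. The normal discs of radius $c_2$ are pairwise disjoint.*

*Proof.* The grid $\{0,\dots,2n-1\}^m$ has a Hamiltonian cycle, of length $P$. Follow the $x_d$-axis up to height $1$. Traverse the cycle $n$ times from the vertex $0$, rising by $1/P$ along each edge. Then continue up the axis.

Consecutive edges of this polygon turn by at most a right angle. Nonconsecutive edges are at least $1/2$ apart, because either their projections are at distance at least $1$ or their heights differ by at least $1-2/P$.

Convolve the arc-length parametrization with an even nonnegative mollifier supported in $[-1/16,1/16]$. Points move by at most $1/16$. On any parameter interval of length $1/2$, the new velocity is a convex combination of two fixed consecutive edge directions. It therefore has norm in $[1/\sqrt2,1]$ and last coordinate at least $1/(2P)$. Reparametrizing by arc length gives items 1 and 2, the derivative bounds, and

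$$\|\gamma(\tau)-\gamma(\tau')\|\gtrsim\min\{|\tau-\tau'|,1\}.$$

If two normal discs of radius $c_2$ shared a point $x$, their parameters would thus differ by $O(c_2)$. For small $c_2$, the function $\langle x-\gamma(\tau),\gamma'(\tau)\rangle$ is strictly decreasing between them, so it cannot vanish at both. $\square$

*Proof of Theorem 2.5.* Let $t$ be large, and put $w=w(t)$ and $\Lambda=3w/c_2$. Then $2r\le w$, and $\Lambda\le t$ because $m>2+\xi$. Apply Lemma C.1 with $n=\lceil(2t/\Lambda)^{1/d}\rceil$ and dilate the curve by $\Lambda$, keeping unit speed and the name $\gamma$. The part in item 2 now has length at least $2t$, and $n^d\Lambda\asymp t$.

**Coordinates.** Let $E_1,\dots,E_m$ be the orthonormal normal frame that solves $E_i'=-\langle\gamma'',E_i\rangle\gamma'$ and starts from the standard basis. For $\|y\|<3w$ set

$$\Phi(\tau,y)=\gamma(\tau)+\sum_iy_iE_i(\tau).$$

This map is injective, and $\partial_\tau\Phi$ is $\gamma'(\tau)$ times a factor in $[1/2,3/2]$. So $\Phi$ is a diffeomorphism onto its image. For $1\le k\le p+1$, the $k$-th derivatives of $\Phi$ and $\Phi^{-1}$ are $O(w^{1-k})$.

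Choose a smooth $h\colon\mathbb R\to\mathbb R$ with $h(0)=0$ and $h'\ge1$ such that

- $h'=2P$ on $[\Lambda/2,(n+2)\Lambda]$, and $h'=1$ outside $[\Lambda/4,(n+5/2)\Lambda]$;
- $|h^{(k)}|\lesssim P\Lambda^{1-k}\lesssim tw^{-k}$ for $1\le k\le p+1$.

By Lemma C.1, throughout the domain of $\Phi$,

$$\partial_\tau\,h(\Phi_d)\ge\tfrac12,\qquad|h(\Phi_d)-\tau|\lesssim t.\tag{3}$$

The second bound uses that the difference is constant on each vertical end.

**The function.** Take $G=G_{\omega,t}$, and extend it to $\tau\ge t$ by

$$\big(1-\eta((\tau-t)/r)\big)(t+2\tau)\psi[z(\omega),r].$$

The derivative bounds of Proposition 2.3 persist, and $0\le G\le5t$. Write $x=(\bar x,x_d)$. For $x_d\ge0$, let $F=h(x_d)$ outside the image of $\Phi$. At $x=\Phi(\tau,y)$, where necessarily $\tau\ge0$, let

$$F=\big(1-\psi(y/w)\big)h(x_d)+\psi(y/w)\,\tau-G(\tau,y).$$

For $x_d\le0$, put $h_0(x_d)=(2\eta(x_d+2)-1)x_d$ and

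$$F=h_0(x_d)-\big(t+x_d+h_0(x_d)\big)\psi(\bar x/r).$$

The coefficient of $\psi(\bar x/r)$ lies in $[t-4,t]$. Near $x_d=0$ both definitions equal $x_d-(t+2x_d)\psi(\bar x/r)$, so $F$ is smooth. With $c_1=\frac13\min\{c_0,\frac12\}$, the hard instance is

$$f_\omega=F+c_1\sqrt{1+\|\bar x\|^2}.$$

**Smoothness, gap and radius.** By the chain rule and $w\ge r$,

$$\|\nabla^{p+1}(G\circ\Phi^{-1})\|\lesssim\sum_{k=1}^{p+1}tr^{-k}w^{k-p-1}\lesssim1.$$

By (3), the other terms of $F$ on $x_d\ge0$ contribute $O(tw^{-p-1})$. The formula on $x_d\le0$ contributes $O(1+tr^{-p-1})$. Hence $\|\nabla^{p+1}f_\omega\|\le C_1$ for a constant $C_1$.

We have $f_\omega(0)=c_1-t<0$. For $x_d<0$ we have $F\ge-t-x_d$, so $f_\omega>f_\omega(0)$. For $x_d\ge0$ we have $F\ge-5t$, and $F\ge0$ off the support of $G\circ\Phi^{-1}$. The gap is therefore at most $5t$. The initial sublevel set lies inside $(-R_t,R_t)^d$, where

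$$R_t:=Cn\Lambda\lesssim(tw^m)^{1/d}\lesssim(\lambda^6t^{3+\xi})^{1/d}.$$

**Stationary points.** Let $Z_\omega=\Phi([t,t+r]\times\{\|y-z(\omega)\|\le2r\})$. We claim that $\|\nabla f_\omega\|>c_1/2$ outside $Z_\omega$. For $x_d\ge0$ there are three cases.

- Outside the image of $\Phi$, we have $\partial_dF\ge1$.
- Where $\|y\|\ge w$, (3) gives $\partial_\tau(F\circ\Phi)\ge1/2$.
- Where $\|y\|<w$, we have $F\circ\Phi=\tau-G$. Proposition 2.3 applies for $\tau\le t$. For $\tau>t$, the function $G$ vanishes locally outside $\Phi^{-1}(Z_\omega)$.

Since $\|\nabla\Phi\|\le3/2$, we get $\|\nabla F\|\ge2c_1$ and $\|\nabla f_\omega\|\ge c_1$.

Now let $x_d\le0$. If $\|\bar x\|\le r$, then $\partial_df_\omega=-1$. Otherwise the derivative in the direction of $\bar x$ is at least $c_1/\sqrt2$. This proves the claim.

For any $R\ge R_t$, the outward derivative of $f_\omega$ is positive on every face of $[-R,R]^d$. It equals $1$ on the top and bottom faces, and on the side faces only the square-root term contributes. Thus $\operatorname{dist}(-\nabla f_\omega,N_X)=\|\nabla f_\omega\|$ on the whole cube, and the two problems have the same solutions.

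**Queries.** The functions $f_\omega$ and $f_{\omega'}$ differ only at points $\Phi(\tau,y)$ where their trenches differ. For $\tau\le t$ this has weight $O(1/t)$ by Proposition 2.4. For $\tau>t$ it confines $z(\omega)$ or $z(\omega')$ to $O(1)$ values, so the same bound holds. Likewise $\Pr(x\in Z_\omega\mid\omega')\lesssim1/t$. By Lemma 2.2, accuracy $c_1/2$ requires $\Omega(t)$ queries.

**Scaling.** Put $\theta=(2C_1\epsilon/(c_1L_p))^{1/p}$ and consider $(2\epsilon\theta/c_1)f_\omega(x/\theta)$. Its $p$-th derivative is $L_p$-Lipschitz, and its $\epsilon$-stationary points lie in $\theta Z_\omega$. It is an admissible instance provided $10\epsilon\theta t/c_1\le\Delta$ and $\theta R_t\le R$. Both conditions hold for $t=c\min\{T,\bar R^\nu/\log^2\bar R\}$ with $c$ small. $\square$

## Appendix D. Proof of the Quantum Upper Bound

We use the normalization of Section 3.1 and take $R$ large. Then $1\le\delta_j\le N$ and $M_j\gtrsim N$ for all $j\le j_*$, and $M_{j_*}\asymp N$. By Taylor's theorem, every $j$-cell $Q$ satisfies

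$$\operatorname{sc}(Q)\le f(y)+e_j\quad\text{for all }y\in Q,\qquad f(x_Q)\le\operatorname{sc}(Q)+e_j.\tag{4}$$

**Lemma D.1.** *A local step either outputs a solution, or moves by exactly $1/2$ and decreases $f$ by at least $1/8$.*

*Proof.* If $\|x^+-x\|<1/2$, first-order optimality gives $\operatorname{dist}(-\nabla P_x(x^+),N_X(x^+))\le1/2$. Since $\|\nabla f(x^+)-\nabla P_x(x^+)\|\le1/2$, the point $x^+$ is a solution. Otherwise $P_x(x^+)\le f(x)-1/4$, and $f(x^+)\le P_x(x^+)+1/8$. $\square$

**Lemma D.2.** *The set $\mathcal S_j(x)$ contains every $j$-cell that meets $\{f\le f(x)\}$. If step 1 succeeds and $f(x^0)-f(x)\ge3e_j$, then $|\mathcal S_j(x)|\le M_j$.*

*Proof.* The first claim follows from (4). For the second, each cell in $\mathcal S_j(x)$ has score at most $f(x^0)-2e_j$. By (4), this is less than $\operatorname{sc}(Q_j)$. $\square$

**Lemma D.3.** *There is a search using $\widetilde O(N2^{-j(d+1)/2}+N^{(1+a)/2})$ queries with the following property. If $|\mathcal S_j(x)|\le M_j$ and $\lceil24N\rceil$ local steps from $x$ would not halt, then it finds a $0$-cell of score at most $f(x)-2N$ with probability at least $1-1/N$.*

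*Proof.* Let $D_j=CN/\delta_j$. Join adjacent cells of $\mathcal S_j(x)$ by edges of weight $1$. To each of these cells attach its $2^{jd}$ constituent $0$-cells as separate leaves, by edges of weight $1/D_j$. Mark the leaves of score at most $f(x)-2N$. Start at a $j$-cell containing $x$, and restrict to its component.

A walk step needs the scores of at most $3^d$ cells, which are computed and then uncomputed. So a step and a marking test cost $O(1)$ queries. Since $2^{jd}M_j=M_0$, the total weight is $O(M_j+M_0/D_j)$.

By Lemmas D.1 and D.2, the local iterates from $x$ lie in cells of $\mathcal S_j(x)$. Iterates at most $\lfloor\delta_j\rfloor$ steps apart lie in equal or adjacent cells. The last iterate has value at most $f(x)-3N$, so by (4) its $0$-cell is marked. Hence a path of at most $D_j$ unit edges and one leaf edge reaches a marked vertex, and the effective resistance is at most $2D_j$. Lemma A.6 applies with

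$$\Gamma\asymp M_jD_j+M_0\asymp N^22^{-j(d+1)}+N^{1+a}.\qquad\square$$

*Proof of Theorem 3.1.* By Lemma D.1, local steps from $0$ halt within $8T+1$ queries. It remains to analyze the algorithm of Section 3.2. Give each quantum subroutine error probability $1/N$, and suppose that none of them errs.

Step 1 costs $\widetilde O(N)$ by Lemma A.5. Step 2 costs $O(N)$, and either finds a solution or decreases $f$ by at least $3e_0$.

In step 3, the inequality $f(x^0)-f(x)\ge3e_j$ holds throughout round $j$, so Lemma D.2 applies. If a search finds nothing, then by Lemma D.3 the local steps that follow it halt with a solution. Each successful search decreases $f$ by at least $N$, by (4). Round $j$ therefore has $O(2^{j(p+1)})$ searches. Up to logarithmic factors, step 3 costs

$$\sum_{j<j_*}2^{j(p+1)}\Big(N2^{-j(d+1)/2}+N^{(1+a)/2}\Big)\lesssim j_*N+N^{1/d+(1+a)/2}\lesssim N\log N.$$

The first inequality uses $d\ge2p+1$. The second uses $d\ge4$ and $a\le1/2$.

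In step 4, the component has at most $M_{j_*}\lesssim N$ cells, so exploring it costs $O(N)$. It contains at most $M_0$ of the $0$-cells, so finding $Q^*$ costs $\widetilde O(N^{(1+a)/2})$. Let $x'$ be the better of $x$ and $x_{Q^*}$. The local iterates from $x'$ have values at most $f(x)$ and move by less than $\delta_{j_*}$, so they stay in the component. By (4), each such iterate $y$ satisfies

$$f(y)\ge\operatorname{sc}(Q^*)-N\ge f(x')-2N.$$

They must therefore halt with a solution within $16N+1$ steps.

There are $O(N^{1/d})$ subroutine calls, so the total error probability is below $1/3$. Runs that exceed the stated budget are cut off. This settles the box problem.

For the unconstrained problem, run the same algorithms on $[-2R,2R]^d$. The output is within $1/2$ of a point with value at most $f(0)$. It is thus an interior point of this cube, where the normal cone is $\{0\}$. $\square$

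*Proof of Corollary 3.2.* Normalize $L_1=\epsilon=1$, and let $\hat f=f+\frac12\sqrt{1+\|x\|^2}$. This function has a $\frac32$-Lipschitz gradient and gap at most $T$. Its initial sublevel set lies within distance $2T+1$ of the origin. Every $\frac12$-stationary point of $\hat f$ is a $1$-stationary point of $f$. Apply Theorem 3.1 with $\bar R=O(T)$ and $\nu=12/13$. $\square$
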